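# Local Testability and Self-Correctability of Hereditarily Sparse Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a linear code *hereditarily sparse* if every subcode has size polynomial in its effective length, an entropy-based count of coordinates that discounts repetitions. We prove that such codes of length $n$ are strongly locally testable with $O(\log\log n)$ queries, over every finite field and with no assumption on the bias. They are also self-correctable with $k=O(\log\log n)$ queries from a $1/(20k)$ fraction of errors. Both query bounds are optimal for this class.

More generally, if a linear code has dimension $d$ and hereditary sparsity exponent $\sigma$, then $O_\eta(\sigma^{1+\eta}\log(2+d))$ queries suffice for every $\eta>0$, with constants independent of the field. Conversely, $\Omega(\sigma)$ queries are needed to decode all linear functionals of the code with $O(1)$-smooth queries. The proof replaces the MacWilliams identity by entropy inequalities for sums of random columns.

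## 1 Introduction

We ask when the parameters of a linear code and its subcodes force the code to have local algorithms. Let $C\subseteq F_q^n$ be a nonzero linear code. We write $\delta(v,C)$ for the relative Hamming distance from a word $v$ to $C$, and $\delta(C)$ for the relative minimum distance. The code is $n^t$*-sparse* if $|C|\le n^t$. It is $\epsilon$*-biased* if every nonzero codeword has relative weight within $\epsilon$ of $1-1/q$, so every code is $1$-biased. Subcodes are linear, logarithms are to base 2, and $H$ denotes Shannon entropy.

DEFINITION 1.1. *A tester for $C$ with soundness $\kappa>0$ has oracle access to $v\in F_q^n$, always accepts codewords, and rejects every $v$ with probability at least $\kappa\,\delta(v,C)$. The code is $k$-self-correctable from radius $\tau$ if some $k$-query algorithm, given $i\in[n]$ and a word $\tau$-close to $c\in C$, outputs $c_i$ with probability at least $3/4$. A $k$-query algorithm is $s$-smooth if it makes exactly $k$ nonadaptive queries, possibly repeated, and reads each coordinate at most $sk/n$ times in expectation.*

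Sparsity alone cannot help, because any code becomes sparse when its coordinates are repeated often enough. We therefore measure length in a way that ignores repetition.

DEFINITION 1.2. *The $i$-th column of a subcode $C'$ is the functional $c\mapsto c_i$ on $C'$. Put two coordinates in the same class if their columns span the same space. For $i$ uniform in $[n]$, let*

$$h(C')=H(\text{class of }i)+\Pr[\text{column } i \text{ is nonzero}]\cdot\log q .$$

*The hereditary sparsity $\sigma(C)$ is the least $\sigma\ge1$ such that $|C'|\le 2^{\sigma h(C')}$ for every subcode $C'\subseteq C$.*

We call $2^{h(C')}$ the *effective length* of $C'$. It is at most $qn$, with equality when the columns are nonzero and pairwise non-proportional. A family of codes is *hereditarily sparse* if $\sigma$ is bounded on it.

### 1.1 Prior work and motivation

Blum, Luby and Rubinfeld [5] tested and corrected the Hadamard code. Kaufman and Litsyn [11] showed that almost orthogonal codes are locally testable. Kaufman and Sudan [12] proved that binary $n^t$-sparse, $n^{-\gamma}$-biased codes are testable and self-correctable with a constant number of queries. Machmouchi [15] extended this to $q$-ary codes using Krawtchouk polynomials.

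Kopparty and Saraf [13, 14] gave other proofs, covering abelian groups and high error. They showed that a code is testable whenever a few suitably coupled random columns have a uniform sum. They also conjectured that every sparse linear code is locally testable. Ben-Sasson and Viderman [4] refuted this conjecture by repeating coordinates, and showed that bias $n^{-\gamma}$ cannot be relaxed to $n^{-o(1)}$. Sparsity does suffice for affine-invariant codes over a fixed field [3]. These results leave open whether repetition is the real obstruction. We show that once it is discounted in every subcode, the conjecture holds with $O(\log\log n)$ queries, and that this bound cannot be lowered.

Our tools come from the entropy proof of Marton's conjecture by Gowers, Green, Manners and Tao [9, 10]. Their constant is $O(p^3)$ in characteristic $p$. We need a field-independent variant, which we prove by following their scheme. We also use Arıkan's channel splitting [2], which is combined with Marton's conjecture in [1], and an entropy form of the Croot–Sisask idea of translating a sample [7].

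Families of conditional laws and variationally chosen subspaces appear in the work of Cohen and Zakharov [6] and Park [16]. They study binary vectors for which $H(X+X')$ falls short of $2H(X)$, where an exponential loss is unavoidable [16]. Our Lemma 10 is a counterpart for the distance from uniformity, and its loss is polynomial.

### 1.2 Summary of results

The upper bounds concern the number of queries only, not the running time.

**Theorem 1.** *For every $\eta>0$ there is a constant $K_\eta$ with the following property. Let $q$ be any prime power and let $C\subseteq F_q^n$ be a nonzero $\epsilon$-biased linear code, where $0<\epsilon\le1$. Then $C$ has a 5-smooth $k$-query tester with soundness $1/10$, where*

$$k\le K_\eta\,\sigma(C)^{1+\eta}\,\log\Big(2+\frac{\log|C|}{\log(q/\epsilon)}\Big).\tag{1}$$

**Theorem 2.** *Under the same hypotheses there is a $k$ satisfying (1) such that every linear functional $\varphi$ on $C$ has a 5-smooth $k$-query algorithm that outputs $\varphi(c)$ on every $c\in C$. In particular, $C$ is $k$-self-correctable from radius $1/(20k)$.*

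With $\epsilon=1$ the theorems apply to every linear code, and the last factor in (1) is $\log(2+\dim C)$. Since $|C|\le(qn)^{\sigma(C)}$, hereditarily sparse codes need only $O(\log\log n)$ queries, where the generic bound is linear in the dimension. The right side of (1) does not increase on passing to a subcode, so all subcodes are testable as well.

The factor $\log\dim C$ is necessary.

**Theorem 3.** *For every prime power $q$ and all integers $t\ge2$, $b\ge1$, there is an $n^t$-sparse code $C\subseteq F_q^n$ of dimension $d=2\binom{tb}{b}-1$, with $\sigma(C)\le2t$ and $\delta(C)\ge1/(4t)$, such that the following holds. Every tester for $C$, and every self-corrector that tolerates one error, makes more than $(t-1)b=\Omega(t\log d/\log t)$ queries, even if it is adaptive.*

For fixed $q$ and $t$ this is $\Omega(\log\log n)$. For smooth algorithms, $\sigma$ gives a lower bound for each individual code.

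**Theorem 4.** *Let $C$ be a nonzero linear code.*

*(a) If every linear functional on $C$ has an $s$-smooth $k$-query algorithm that computes it on each codeword with probability at least $2/3$, then $k\ge\sigma(C)/(3s)$.*

*(b) If every subcode of codimension one has an $s$-smooth $k$-query tester with soundness $\kappa$, then $k\ge\kappa\,\delta(C)\,\sigma(C)/s$.*

Thus $\sigma(C)$ determines the cost of smoothly decoding all functionals of any linear code, up to a factor $O_\eta(\sigma^\eta\log(2+\dim C))$. For codes of constant distance, the same holds for smoothly testing all subcodes.

**Corollary 5.** *Let $t\ge1$ and let $C\subseteq F_q^n$ be a nonzero linear code. Theorems 1 and 2 give the following numbers of queries, uniformly in $q$.*

*(a) $O_{t,\gamma}(1)$, if $C$ is $n^t$-sparse and $n^{-\gamma}$-biased with $n^{-\gamma}\le1/4$.*

*(b) $O_t(\log\log n)$, if for every $r$ each $r$-dimensional subcode has at least $(1-q^{-r/t})n$ nonzero columns.*

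*(c) $O_t(\log\log n)$, if $C$ is $n^t$-sparse and invariant under a primitive permutation group of the coordinates.*

Part (a) recovers the low-bias theorems of [12, 15], with different constants. Part (b) replaces the bias condition by a condition on generalized Hamming weights.

### 1.3 Organization of the paper

Section 2 shows that a short random linear combination of columns takes every value with nearly its fair probability. Sections 3 and 4 deduce Theorems 1 and 2. Section 5 proves Theorems 3 and 4 and Corollary 5.

## 2 Sums of random columns

We show that once $O_\eta(\sigma^{1+\eta})$ random columns have been added up, every quotient of the sum has nearly full entropy (Proposition 14). Each further batch of this size removes a constant fraction of the missing entropy (Proposition 12). The constants $K_0,K_1,\dots$ and $c_0,c_1,\beta$ below are absolute.

### 2.1 Sources and their entropy

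Let $V$ be a finite vector space over $F_q$ and put $\ell(V)=\log|V|$. For a subspace $W$, let $U_W$ be uniform on $W$.

A *source* on $V$ is a $V$-valued random variable $X$ together with a finitely-valued *side variable*. Its *fibers* are the conditional laws of $X$ given the side variable. An ordinary random variable is a source with one fiber. We use two conventions throughout.

- All entropies and mutual informations are conditioned on the side variables.
- Different sources in one expression are independent, side variables included. A repeated symbol denotes an independent copy.

Define

$$D(X)=\ell(V)-H(X),\qquad \Delta(N,X)=H(N+X)-H(X),$$

and $\operatorname{dist}(X,Y)=\Delta(X,Y)+\Delta(Y,X)$. We use the following operations, where $X_1,X_2,\dots$ are independent copies of $X$.

- $S_mX=X_1+\dots+X_m$.
- $X\wedge Y$ is $X$, with $X-Y$ and the side variable of $Y$ added to its side variable.
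- $X^{(m)}=X_1\wedge\dots\wedge X_m$ is $X_1$ given all the differences $X_1-X_i$.
- $X/W$ is the image of $X$ in $V/W$.
- $X_W$ is $X$ given $X\bmod W$, with each fiber translated into $W$.
- For $g\in GL_k(F_q)$, put $R_j=\sum_i g_{ji}X_i$. Then $X^g_j$ is $R_j$ given $R_1,\dots,R_{j-1}$ and the side variables of all the $X_i$.

Note that $X^{(a)}\wedge X^{(b)}=X^{(a+b)}$, $(X^{(a)})^{(b)}=X^{(ab)}$ and $(X_W)^{(m)}=(X^{(m)})_W$. The quantity $D(X^{(m)})$ is the information that $m$ noisy observations $U_V+X_i$ give about $U_V$. The *slope* of $X$ is

$$\rho(X)=\max_{W\ne V}\ D(X/W)/\ell(V/W),$$

with $\rho(X)=0$ if $V=0$.

All these quantities depend only on the distribution of the random fiber, taken up to translation. A source is *isotropic* if this distribution is the same for $\lambda X$ as for $X$, for every $\lambda\in F_q^*$. Sums and the operations above preserve isotropy. For a law $P$, let $\tilde P$ be the isotropic source $\lambda P$ whose side variable is a uniform $\lambda\in F_q^*$. If $X$ is isotropic, then $\operatorname{dist}(X,\tilde P)=\operatorname{dist}(X,P)$.

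#### 2.1.1 Properties

1. $\Delta(N,X)=I(N;N+X)=D(X)-D(N+X)\ge0$. In particular,
$$\Delta(N,0)=H(N),\quad \Delta(U_V,X)=D(X),\quad \Delta(N,U_W)=H(N/W),$$
$$\Delta(U_W,X)=D(X_W)=D(X)-D(X/W).$$

2. $\Delta(N,X+Y)\le\Delta(N,X)$. Consequently,
$$\Delta(N+M,X)\le\Delta(N,X)+\Delta(M,X),\qquad \Delta(N,X)\le\Delta(N,M)+\Delta(M,X).$$

3. $D(X^{(m)}+Y)$ and $\rho(X^{(m)})$ are nondecreasing in $m$.

4. $H(X\wedge Y)+H(X-Y)=H(X)+H(Y)$.

5. $\Delta(N,X^{(m)})\le m\Delta(N,X)$. Consequently, $D(X^{(m)})\le D(N)+m\Delta(N,X)$, and in particular $D(X^{(m)})\le mD(X)$.

6. $\Delta(N,X)\ge\Delta(N/W,X/W)+\Delta(N_W,X_W)$.

7. $\sum_jH(X^g_j)=kH(X)$ and $\sum_j\Delta(N^g_j,X^g_j)\le k\Delta(N,X)$.

8. If $X$ is isotropic, then
$$\Delta(X^g_j,M)\le k\Delta(X,M),\quad \Delta(M,X^g_j)\le\Delta(M,X^{(k)}),\quad D(X^g_j/W)\le D(X^{(k)}/W).$$

*Proof.* Properties 1 and 4 are the chain rule, and 3 holds because conditioning reduces entropy. The first part of 2 is data processing. The rest follows from
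$$\Delta(N,X)\le\Delta(N+M,X)=\Delta(N,M+X)+\Delta(M,X).$$

For 5, we have $\Delta(N,X^{(m)})=I(N;N+X_1,\dots,N+X_m)$, and the observations are independent given $N$. The consequence is the triangle inequality for $U_V,N,X^{(m)}$.

Property 6 is the fibring inequality of [9]. It follows from
$$H(N+X)\ge H(N/W+X/W)+H(N+X\mid N\bmod W,\ X\bmod W).$$
For 7, regard $g$ as an automorphism of $V^k$ and apply the chain rule and 6 one coordinate at a time.

The first inequality in 8 follows by dropping the conditioning on $R_1,\dots,R_{j-1}$ and using 2 and isotropy. For the others, let $a$ be the $j$-th column of $g^{-1}$. Applying $g$ to the vector $(a_iM+X_i)_i$ produces $R_1,\dots,R_{j-1}$ and $M+R_j$. By isotropy, an entry with $a_i\ne0$ is equivalent to an observation $M+X_i$. An entry with $a_i=0$ carries no information. Data processing now gives the second inequality. It also gives the third, on taking $M=U_V$ and using $D(Y/W)=I(U_V\bmod W;\,U_V+Y)$. □

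### 2.2 Random linear combinations

**Lemma 6.** *Let $X$ be isotropic and let $g$ be uniform in $GL_k(F_q)$. Put $H_j=\mathbb E_gH(X^g_j)$, and let $P_j$ be a random fiber of $X^g_j$. Then*

$$H(S_kX)\ge H_1\ge\dots\ge H_k\ge H(X^{(k)}),$$

*and $\mathbb E\,\Delta(\tilde P_j,\tilde P_j)\le8(H_{j-1}-H_j)$ for $2\le j\le k$.*

*Proof.* We use the construction from Tao's entropic Balog–Szemerédi–Gowers theorem [17], which works for all dilates at once. Let $(A,B)$ be any jointly distributed pair in $V$. Draw $(A_1,B_1)$ from its law. Then independently draw $A_2$ from the law $P'$ of $A$ given $B=B_1$, and $B_2$ from the law $P$ of $B$ given $A=A_1$. The four variables have joint entropy $2H(A)+2H(B)-3I(A;B)$. For $\lambda\neq0$,

$$A_2+\lambda B_2=(A_2+\lambda B_1)-(A_1+\lambda B_1)+(A_1+\lambda B_2).$$

This variable is a function of $(A_2,B_2)$, and also a function of the three brackets. Together these determine all four variables. Submodularity gives

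$$H(A_2+\lambda B_2)\le3H(A+\lambda B)-H(A)-H(B)+3I(A;B).$$

Conditioning on $(A_1,B_1)$ only lowers the left side. Also $\mathbb EH(P')=H(A)-I(A;B)$ and $\mathbb EH(P)=H(B)-I(A;B)$. Hence

$$\mathbb E\,\Delta(\tilde P,\tilde P)\le\mathbb E\operatorname{dist}(\tilde P,\tilde P')\le 6\,\mathbb E_\lambda H(A+\lambda B)-3H(A)-3H(B)+8I(A;B).$$

Apply this to $(A,B)=(R_{j-1},R_j)$, conditioned on the side variable of $X^g_{j-1}$, and average over $g$. Swapping rows $j-1$ and $j$ preserves the law of $g$, and so does adding $\lambda$ times row $j$ to row $j-1$. Therefore $H(A)$, $H(B)$ and $H(A+\lambda B)$ all average to $H_{j-1}$, while $I(A;B)$ averages to $H_{j-1}-H_j$. This proves the last claim and the monotonicity of $H_j$.

Finally, $R_1$ is a sum of at most $k$ dilated copies of $X$, so $H_1\le H(S_kX)$. Property 8 with $W=0$ gives $H_k\ge H(X^{(k)})$. □

The next statement is the variant of the theorem of [9, 10] that we need.

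**Proposition 7.** *For every isotropic $X$ there is a subspace $W$ with $\operatorname{dist}(X,U_W)\le K_0\Delta(X,X)$.*

*Proof.* Put $k=2^{11}$ and $\Delta=\Delta(X,X)$. We first find an isotropic $X'$ with

$$\Delta(X',X')\le(1-1/k)\Delta,\qquad\operatorname{dist}(X,X')\le4k\Delta.\tag{2}$$

We may assume $\Delta>0$. There are two cases.

- Suppose $\Delta(S_aX,S_aX)>2\Delta$ for some $2\le a\le k$. Take $g\in GL_a(F_q)$ whose first row is all ones, so that $X^g_1=S_aX$. By property 7, some $j\ge2$ has $\Delta(X^g_j,X^g_j)\le\frac{a-2}{a-1}\Delta$. By properties 8 and 5, $\operatorname{dist}(X,X^g_j)\le2a\Delta$. Take $X'=X^g_j$.

- Otherwise, summing over $a=1,2,4,\dots,k/2$ gives $H(S_kX)\le H(X)+22\Delta$. The numbers $H_j$ of Lemma 6 are nonincreasing, have mean $H(X)$, and start at most $22\Delta$ above it. So some gap $H_{j-1}-H_j$ is at most $44\Delta/(k-1)$. For this $j$ we have $\mathbb E\Delta(\tilde P_j,\tilde P_j)\le\Delta/4$, and $\mathbb E\operatorname{dist}(X,\tilde P_j)\le2k\Delta$ as before. Some fiber satisfies both bounds up to a factor 2. Take $X'=\tilde P_j$ for that fiber.

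Iterating (2) gives isotropic sources $Y_u$ with $\operatorname{dist}(X,Y_u)\le4k^2\Delta$ and $\Delta_u:=\Delta(Y_u,Y_u)\le(1-1/k)^u\Delta$. A random fiber $P$ of $Y_u$ satisfies $\mathbb E\Delta(\tilde P,\tilde P)\le\mathbb E\operatorname{dist}(\tilde P,Y_u)=2\Delta_u$. So some fiber satisfies

$$\operatorname{dist}(X,P)+u\,\Delta(\tilde P,\tilde P)\le4k^2\Delta+2u\Delta_u .$$

Let $u\to\infty$. By compactness there is a law $P$ with $\operatorname{dist}(X,P)\le4k^2\Delta$ and $\Delta(\tilde P,\tilde P)=0$.

Then $H(P+\lambda P)=H(P)$ for every $\lambda\ne0$. So $P$ is invariant under translation by $\lambda(x-y)$ for all $x,y$ in its support. Hence $P$ is uniform on a coset of the span $W$ of these differences. □

Put $K_1=8K_0$. Applying Proposition 7 to the fibers in Lemma 6 attaches a subspace $W_j$ to each $P_j$ in such a way that

$$\sum_{j=2}^k\mathbb E\operatorname{dist}(P_j,U_{W_j})\le K_1(H_1-H_k).\tag{3}$$

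### 2.3 Repeated observations

We show that the information $D(X^{(m)})$ grows linearly in $m$ until the observations have largely determined some quotient of $V$. Put $c_0=1/(5+6K_1)$.

**Lemma 8.** *Let $T,N$ be isotropic with $D(T)>0$. If $\Delta(N,T)\le c_0D(T)$ and $D(N)\le c_0kD(T)$, then $\rho(N^{(k)})>1/2$.*

*Proof.* Put $E=kD(T)$. By property 5, $D(T^{(k)})\le2c_0E$. Apply Lemma 6 and (3) to $T$. The right side of (3) is at most $K_1D(T^{(k)})\le2K_1c_0E$. The triangle inequality gives

$$\ell(V/W_j)\ge D(P_j)-\Delta(U_{W_j},P_j),\qquad H(N^g_j/W_j)\le\Delta(N^g_j,P_j)+\Delta(P_j,U_{W_j}).$$

By properties 7 and 8, we have $\sum_jD(T^g_j)=E$, $D(T^g_1)\le2c_0E$ and $\sum_j\Delta(N^g_j,T^g_j)\le c_0E$. Therefore

$$\sum_{j\ge2}\mathbb E\,\ell(V/W_j)\ge\big(1-(2+2K_1)c_0\big)E,\qquad\sum_{j\ge2}\mathbb E\,H(N^g_j/W_j)\le(1+2K_1)c_0E.$$

If $\rho(N^{(k)})\le1/2$, then property 8 gives $H(N^g_j/W)\ge\ell(V/W)/2$ for all $g,j,W$. The two bounds then force $(4+6K_1)c_0\ge1$, which is false. □

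The following inequality produces pairs to which Lemma 8 applies.

**Lemma 9.** *Let $A,B,R$ be isotropic and let $Q=A^{(2)}$. Then*

$$\Delta(R,Q+B)\le2\big[D(Q+B)-D(A+B)\big]+\big[D(Q+(R\wedge B))-D(Q+R)\big].$$

*Proof.* Realize $Q$ as $A_1$ given $A_1-A_2$. Let $(A_1',A_2')$ be a conditionally independent copy of $(A_1,A_2)$ given the side variable of $Q$. Let $Q^\circ$ be the variable $A_1-A_1'=A_2-A_2'$, with that side variable. Thus $Q^\circ$ is the difference of two samples from the *same* fiber of $Q$.

First, condition on the side variables of $A_1,A_2,B$, but not on $A_1-A_2$. Put $B'=B+A_1-A_1'$. For $i=1,2$ we have $B'+A_i'=B+A_i$, so $H(B+A_i)\ge H(B')-I(B';A_i')$. Since $A_1'$ and $A_2'$ are independent, adding these gives

$$2H(A+B)\ge2H(B')-I(B';A_1',A_2')=H(B')+H(B'\mid A_1',A_2').$$

The last term equals $H(Q+B)$. Conditioning on $A_1-A_2$ shows that $H(B')\ge H(Q^\circ+B)$. Hence

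$$H(Q^\circ+B)\le2H(A+B)-H(Q+B).\tag{4}$$

Next, condition on the side variables of $Q,B,R$. The variables $A_1,A_1',B,R$ are then independent, and

$$\begin{aligned}
H(Q^\circ+B)+H(Q+R)&\ge H(A_1-A_1'+B,\ A_1+R)\\
&=H(B-R-A_1')+H(A_1+R\mid B-R-A_1')\\
&\ge H(B-R-A_1')+H(A_1+R\mid B-R,\ A_1')\\
&=H(Q+B+R)+H(Q+(R\wedge B)).
\end{aligned}$$

The last line uses isotropy to change signs. Combining this with (4) proves the lemma. □

**Lemma 10.** *If $X$ is isotropic and $D(X+X)\ge\theta D(X)>0$, then $\rho(X^{(m)})>1/2$ for every $m\ge(2/\theta)^{K_2}$.*

*Proof.* Put $D=D(X)$ and $f(a)=D(X^{(a)}+X)$. The function $f$ is nondecreasing and takes values in $[\theta D,D]$. So there is a power of two $a\le\theta^{-4/c_0}$ with

$$f(2a)-f(a)\le c_0f(2a)/4 .$$

Put $Q=X^{(2a)}$ and $T=Q+X$, so that $D(T)=f(2a)\ge\theta D$. The numbers $D(Q+X^{(i)})$ lie in $[0,2aD]$. So some $i\le\lceil4a/(c_0\theta)\rceil$ satisfies

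$$D(Q+X^{(i+1)})-D(Q+X^{(i)})\le c_0\theta D/2 .$$

Lemma 9 with $A=X^{(a)}$, $B=X$ and $R=X^{(i)}$ gives $\Delta(X^{(i)},T)\le c_0D(T)$. Also $D(X^{(i)})\le iD\le c_0kD(T)$ for $k=\lceil i/(c_0\theta)\rceil$.

By Lemma 8, $\rho(X^{(ik)})>1/2$. Since $ik\le(2/\theta)^{K_2}$ for a suitable $K_2$, property 3 finishes the proof. □

The polynomial dependence on $\theta$ lets us sum the losses over all scales.

**Proposition 11.** *For every isotropic $Y$ and every power of two $m$, there is a subspace $W$ with*

$$\ell(V/W)+mD(Y_W)\le K_3\,D(Y^{(m)}).$$

*Proof.* Choose $W$ to minimize $\frac12\ell(V/W)+D((Y^{(m)})_W)$. Put $X=Y_W$ and $\psi(a)=D(X^{(a)})$. Comparing $W$ with $V$ gives

$$\tfrac12\ell(V/W)+\psi(m)\le D(Y^{(m)}).$$

Comparing $W$ with its subspaces gives $\rho(X^{(m)})\le1/2$.

It remains to show that $\psi(m)=\Omega(m\psi(1))$, and we may assume $\psi(1)>0$. For $a=1,2,4,\dots,m/2$, write $D(X^{(a)}+X^{(a)})=\theta_a\psi(a)$ with $0\le\theta_a\le1$. Property 4 gives $\psi(2a)=(2-\theta_a)\psi(a)$. Lemma 10, applied to $X^{(a)}$, gives $\theta_a\le2(a/m)^{1/K_2}$. Thus $\sum_a\theta_a=O(1)$, and

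$$\psi(m)=m\psi(1)\prod_a(1-\theta_a/2)\ge m\psi(1)\,2^{-\sum_a\theta_a}.\qquad\square$$

### 2.4 Entropy contraction

We may take $K_3\ge2$. Put $\beta=1/(2K_3)$.

**Proposition 12.** *If $\rho(Z)\le\beta$ and $Y$ is isotropic, then $D(Z+Y)\le(1-\beta/2)D(Y)$.*

*Proof.* We use a filtration of Harder–Narasimhan type. Start with $V_0=V$. While $V_{i-1}\neq0$, let $V_i\subsetneq V_{i-1}$ attain the slope $\rho_i$ of $Y_{V_{i-1}}$. Put

$$\ell_i=\ell(V_{i-1}/V_i),\qquad Y_i=Y_{V_{i-1}}/V_i,\qquad Z_i=Z_{V_{i-1}}/V_i.$$

Then $D(Y)=\sum_i\rho_i\ell_i$. Maximality gives $1\ge\rho_1\ge\rho_2\ge\cdots$. It also gives, for every subspace $W$ of $V_{i-1}/V_i$,

$$D((Y_i)_W)=D(Y_i)-D(Y_i/W)\ge\rho_i\,\ell(W).$$

If $\rho_i>0$, let $m_i$ be the least power of two with $m_i\rho_i\ge1$, and put $w_i=1/m_i$. If $\rho_i=0$, put $w_i=0$. The weights $w_i$ are nonincreasing, and $w_i\ge\rho_i/2$.

For $\rho_i>0$, Proposition 11 gives $D(Y_i^{(m_i)})\ge\ell_i/K_3=2\beta\ell_i$. By property 5,

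$$\Delta(Z_i,Y_i)\ge w_i\big(2\beta\ell_i-D(Z_i)\big),$$

and this is trivial when $\rho_i=0$. For each $j$ we have

$$\sum_{i\le j}D(Z_i)=D(Z/V_j)\le\beta\sum_{i\le j}\ell_i.$$

Summation by parts gives $\sum_iw_iD(Z_i)\le\beta\sum_iw_i\ell_i$. By property 6,

$$D(Y)-D(Z+Y)\ge\sum_i\Delta(Z_i,Y_i)\ge\beta\sum_iw_i\ell_i\ge\tfrac\beta2D(Y).\qquad\square$$

It remains to bring the slope below $\beta$.

**Lemma 13.** *Let $Y$ be isotropic with $D(Y_W)\ge\beta\ell(W)$ for every subspace $W$. Then $H(Y^{(m)})=O_a(m^{-a})\,\ell(V)$ for every $a\ge0$.*

*Proof.* Let $N$ be isotropic, and apply Lemma 6 and (3) to $N$. We have

$$H(P_j)\le\Delta(P_j,U_{W_j})+\ell(W_j),\qquad\beta\ell(W_j)\le\Delta(U_{W_j},Y)\le\Delta(U_{W_j},P_j)+\Delta(P_j,Y).$$

So $\beta H(P_j)\le\operatorname{dist}(P_j,U_{W_j})+\Delta(P_j,Y)$. Average, sum over $j\ge2$, and add $\beta H_1$. Properties 7 and 8 give

$$\beta kH(N)\le(K_1+1)H_1+k^2\Delta(N,Y).$$

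By properties 2 and 5, $H_1\le H(S_kN)\le k^2\Delta(N,Y)+H(Y^{(k)})$. Hence, for all $k\geq1$,

$$H(N)=O\big(k\,\Delta(N,Y)+H(Y^{(k)})/k\big).\tag{5}$$

The lemma is trivial for $a=0$. Suppose it holds for $a$. By property 4, $\Delta(Y^{(i)},Y)=H(Y^{(i)})-H(Y^{(i+1)})$. So, given $m$, some $i\in[m,2m)$ has $\Delta(Y^{(i)},Y)\le H(Y^{(m)})/m$. Apply (5) with $N=Y^{(i)}$ and $k=\lceil m^{(a+1)/(a+2)}\rceil$:

$$H(Y^{(2m)})\le H(Y^{(i)})=O_a\big(km^{-a-1}+k^{-a-1}\big)\ell(V)=O_a\big(m^{-a-1/(a+2)}\big)\ell(V).$$

The lemma therefore holds for $a+1/(a+2)$. Iterating this map sends $a$ to infinity. □

**Proposition 14.** *Let $\eta>0$ and $0<\alpha\le1$. Let $Z$ be isotropic with $H(Z/W)\ge\alpha\,\ell(V/W)$ for every subspace $W$. Then $\rho(S_uZ)\le\beta$ for some $u=O_\eta(\alpha^{-1-\eta})$.*

*Proof.* Suppose $\rho(S_uZ)>\beta$. Pass to a quotient that attains this slope, and call that quotient $V$. Then $Y=S_uZ$ satisfies $D(Y_W)=D(Y)-D(Y/W)\ge\beta\ell(W)$ for all $W$.

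The increments $H(S_{i+1}Z)-H(S_iZ)$ are nonincreasing by property 2, so $\Delta(Z,Y)\le\ell(V)/u$. By property 5 and Lemma 13,

$$\alpha\,\ell(V)\le H(Z)\le m\Delta(Z,Y)+H(Y^{(m)})\le\big(m/u+O_\eta(m^{-1/\eta})\big)\ell(V).$$

Choose $m=O_\eta(\alpha^{-\eta})$ so that the second term in the bracket is at most $\alpha/2$. Then $u\le2m/\alpha$, so any larger $u$ has the required property. □

### 2.5 The columns of a code

From now on $V$ is the space of linear functionals on $C$, and $x_1,\dots,x_n\in V$ are the columns of $C$.

**Lemma 15.** *Let $C$ be as in Theorem 1 and put $L=\log(q/\epsilon)$. There is an*

$$m=O_\eta\big(\sigma(C)^{1+\eta}\log(2+\log|C|/L)\big)$$

*such that, for independent uniform $i_1,\dots,i_m\in[n]$ and $\lambda_1,\dots,\lambda_m\in F_q$,*

$$\Pr\Big[\sum_j\lambda_jx_{i_j}=\varphi\Big]\ge\frac1{5|V|}\qquad\text{for every }\varphi\in V.$$

*Proof.* Let $Z=\lambda x_i$ with $\lambda\in F_q$ and $i\in[n]$ uniform, and with no side variable. It is isotropic. Each quotient $V/W$ is the space of functionals on a subcode $C'$.

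Conditioning on whether $\lambda=0$ shows that $H(Z/W)$ is at least half the entropy of the class of $i$. Conditioning on $i$ shows that it is at least the second term of $h(C')$. Thus

$$H(Z/W)\ge h(C')/3\ge\ell(V/W)/(3\sigma(C)).$$

Proposition 14 gives $u=O_\eta(\sigma(C)^{1+\eta})$ with $\rho(S_uZ)\le\beta$. Proposition 12 then gives $D(S_{ur}Z)\le(1-\beta/2)^r\log|C|$. For a small constant $c_1$ to be fixed, choose $r=O(\log(2+\log|C|/L))$ so that $S=S_{ur}Z$ has $D(S)\le c_1L$.

Let $Z^*$ be $Z$ conditioned on $\lambda\ne0$. We claim that $S+S+Z^*$ is within $1/200$ of uniform in total variation.

Let $f$ be the density of $S$ with respect to the uniform measure. Put $f_0=f\cdot\mathbf 1[f\le2^{L/10}]$ and $\mu=\mathbb Ef_0$. Since $\mathbb Ef\log f=D(S)$ and $f\log f\ge-1$, we have $1-\mu\le10c_1+10/L$.

The characters of $V$ are indexed by the codewords $c$. By Parseval's identity, $\sum_c|\hat f_0(c)|^2\le2^{L/10}$. Since $f_0$ is invariant under dilations, $|\hat f_0(c)|^2\le2^{L/10}/(q-1)$ for $c\ne0$. The Fourier coefficient of $Z^*$ at $c\ne0$ is $1-\frac q{q-1}\cdot\frac{\mathrm{wt}(c)}n$, which has absolute value at most $2\epsilon$.

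So the convolution of $f_0*f_0$ with the density of $Z^*$ has mean $\mu^2$ and variance at most

$$4\epsilon^2\,2^{L/5}/(q-1)\le8\cdot2^{-4L/5}.$$

It lies below the density of $S+S+Z^*$. The total variation distance is therefore at most $20c_1+20/L+2^{1-2L/5}$. This is at most $1/200$ when $L$ exceeds an absolute constant $L_0$ and $c_1$ is small. For $L\le L_0$, the claim follows from Pinsker's inequality applied to $S$, once $c_1L_0$ is small enough.

Among eight copies of $Z$, some coefficient is nonzero with probability at least $255/256$. So for $m'=2ur+8$, the sum $S_{m'}Z$ is within $1/100$ of uniform. At least $98\%$ of the points of $V$ then have probability at least $1/(2|V|)$. Every $\varphi$ is a sum of two such points in at least $0.96|V|$ ways, so $m=2m'$ works. □

## 3 Local Testing

Following Kopparty and Saraf [13], we use Lemma 15 to simulate access to the Hadamard encoding of a codeword. Fix $m$ as in that lemma.

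$\mathrm{Read}^v(\varphi)$:

- Choose $(i_j,\lambda_j)_{j\le m}$ uniformly among the tuples with $\sum_j\lambda_jx_{i_j}=\varphi$.
- Return $\sum_j\lambda_jv_{i_j}$.

**Proposition 16.** *If $v\in C$, then $\mathrm{Read}^v(\varphi)=\varphi(v)$. If $\varphi$ is uniform in $V$, then each query equals any given coordinate with probability at most $5/n$.*

*Proof.* The first claim is linearity. By Lemma 15, when $\varphi$ is uniform, each tuple is chosen with at most five times its uniform probability. □

Let $\zeta$ generate $F_q^*$. The tester is as follows.

$T^v$:

- Choose $\varphi,\varphi'\in V$ and $i\in[n]$ uniformly and independently.
- Compute $F=\mathrm{Read}^v$ at $\varphi$, $\varphi'$, $\varphi+\varphi'$, $\zeta\varphi$ and $\varphi+x_i$, reusing the same tuple if two of these points coincide.
- Accept if and only if
$$F(\varphi+\varphi')=F(\varphi)+F(\varphi'),\qquad F(\zeta\varphi)=\zeta F(\varphi),\qquad F(\varphi+x_i)=F(\varphi)+v_i.$$

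We use the standard analysis of the linearity test.

**Theorem 17** ([5]; see [8, Chapter 2]). *Let $F$ be a map between finite abelian groups, and let $\xi=\Pr_{x,y}[F(x+y)\ne F(x)+F(y)]$. If $\xi<1/6$, then $F$ differs from some homomorphism on at most a $2\xi$ fraction of inputs.*

**Proof of Theorem 1.** The tester makes $5m+1$ queries. Each of the five points is uniform in $V$. By Proposition 16, the tester is 5-smooth and accepts all codewords.

For soundness, imagine that a tuple has been drawn in advance for every point of $V$. Fix these tuples, so that $F:V\to F_q$ is a deterministic function. Let $\xi$ be the resulting rejection probability. It suffices to prove $\xi\ge\delta(v,C)/10$, so assume $\xi<1/10$.

By Theorem 17, $F$ is $2\xi$-close to an additive map $G$. The equation $G(\zeta\varphi)=\zeta G(\varphi)$ defines a subgroup of $V$ and fails with probability at most $5\xi<1/2$. It therefore holds everywhere, and $G$ is $F_q$-linear. So $G(\varphi)=\varphi(c)$ for some $c\in C$.

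For every $i$ with $v_i\ne c_i$, the third check fails with probability at least $1-4\xi\ge1/2$. Hence $\xi\ge\delta(v,C)/2$. □

## 4 Self-correctability

The same procedure computes any functional $\varphi_0\in V$.

$SC^v(\varphi_0)$:

- Choose $\varphi\in V$ uniformly.
- Return $\mathrm{Read}^v(\varphi+\varphi_0)-\mathrm{Read}^v(\varphi)$.

**Proof of Theorem 2.** The algorithm makes $k=2m$ queries. Both $\varphi$ and $\varphi+\varphi_0$ are uniform. By Proposition 16, the algorithm is 5-smooth and returns $\varphi_0(c)$ on every codeword $c$.

If $v$ is $\tau$-close to $c$, the algorithm reads a corrupted symbol with probability at most $5k\tau$. For $\tau=1/(20k)$ this is $1/4$. Taking $\varphi_0=x_i$ gives the self-corrector. □

## 5 Lower bounds and examples

**Proof of Theorem 3.** Let $\Omega$ be the family of $b$-subsets of $[tb]$, and put $\Omega_j=\{A\in\Omega:j\in A\}$. A message is a function $a:\Omega\to F_q^2$. Let $e_1,e_2$ be the constant functions with values $(1,0)$ and $(0,1)$.

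Define a code $C_0$ with two kinds of coordinates.

- For each $j\in[tb]$ and each $x:\Omega\to F_q^2$ supported on $\Omega_j$, the coordinate $(j,x)$ holds $\langle a,x\rangle$.
- One further coordinate $*$ holds $\langle a,e_2\rangle$.

Let $C$ be the subcode defined by $\langle a,e_1\rangle=0$. It has dimension $2|\Omega|-1$ and length $n=tb\,q^{2|\Omega|/t}+1$, so it is $n^t$-sparse. A nonzero message is nonzero on at least a $1/t$ fraction of the sets $\Omega_j$. Hence $\delta(C_0)\ge1/(4t)$.

Consider a subcode $C'$ of dimension $r$, and choose $r$ message symbols that are linearly independent on it. For a uniform $j$, the expected number of them located in $\Omega_j$ is $r/t$. So the column of a random coordinate $(j,x)$ has entropy at least $(r/t)\log q$. Including $*$ loses at most a factor 2. The entropy of a random column is at most $h(C')$, so $\sigma(C)\le2t$.

Any $(t-1)b$ coordinates involve at most $(t-1)b$ values of $j$. Some $A\in\Omega$ avoids all these values. Adding $(1,0)$ to $a(A)$ increases $\langle a,e_1\rangle$ by one and changes none of the chosen coordinates.

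Thus each leaf of a decision tree of depth $(t-1)b$ is equally likely under a uniform message with $\langle a,e_1\rangle=0$ and under one with $\langle a,e_1\rangle=1$. The former words lie in $C$, and the latter are $1/(4t)$-far from $C$. This rules out a tester.

For correction, take a uniform $c\in C$ and replace $c_*$ by $0$. Adding a multiple of $(0,1)$ to $a(A)$ keeps the codeword in $C$, shifts $c_*$ arbitrarily, and changes no answer. So $c_*$ is uniform at every leaf, and the success probability is at most $1/2$.

Finally, $d\le2(et)^b$, which gives $b=\Omega(\log d/\log t)$. □

**Proof of Theorem 4.** We first show that, for every nonzero $\varphi\in V$, there is an $s$-smooth random $k$-tuple of coordinates whose columns have $\varphi$ in their span with probability at least $p$. Here $p=1/3$ in case (a) and $p=\kappa\,\delta(C)$ in case (b).

- In (a), if $\varphi$ is outside the span of the queried columns, then for a uniform codeword $c$ the value $\varphi(c)$ is uniform given the answers. The algorithm then succeeds with probability at most $1/2$. This gives $p=1/3$.
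- In (b), run the tester for $\ker\varphi$ on a codeword $c$ with $\varphi(c)\ne0$. It rejects with probability at least $\kappa\,\delta(C)$. If $\varphi$ is outside the span, some word of $\ker\varphi$ agrees with $c$ on all the queries, and the tester must accept.

Now choose $\varphi$ uniformly, and choose its tuple $(i_1,\dots,i_k)$ conditioned on the spanning event. For $\varphi=0$ use a uniform tuple. Let $\nu_j$ be the law of $i_j$, and let $\nu$ be the average of the $\nu_j$. Then $\nu(i)\le s/(pn)$ for every $i$.

Fix a subcode $C'$. Let $h_\nu$ denote $h(C')$ computed with $i$ drawn from $\nu$. This is a nonnegative concave function of $\nu$. The uniform law is a mixture containing $\nu$ with weight $p/s$, so $h_\nu\le(s/p)h(C')$.

The restriction of $\varphi$ to $C'$ is uniform. It is a sum of $k$ terms, where the $j$-th is a multiple of column $i_j$ and so has entropy at most $h_{\nu_j}$. Therefore

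$$\log|C'|\le\sum_jh_{\nu_j}\le k\,h_\nu\le(sk/p)\,h(C').$$

This gives $\sigma(C)\le sk/p$. □

**Proof of Corollary 5.** We bound $\sigma(C)$ in each case. Let $Z$ and $Z^*$ be as in the proof of Lemma 15. Their restrictions to a subcode $C'$ have entropy at most $h(C')$.

(a) Put $\epsilon=n^{-\gamma}$. By Parseval's identity, the restriction of $Z^*$ to $C'\neq0$ has collision probability at most $1/|C'|+4\epsilon^2\le1/|C'|+\epsilon$. Hence
$$h(C')\ge\tfrac14\min\{\log|C'|,\log(1/\epsilon)\},$$
and $\sigma(C)\le4\max\{1,t/\gamma\}$. The last factor in (1) is at most $\log(2+t/\gamma)$.

(b) If $r=\dim C'\ge2$, then each class lies in the common zero set of an $(r-1)$-dimensional subcode. So $h(C')\ge\frac{r-1}t\log q$. If $r=1$, then $h(C')\ge(1-2^{-1/t})\log q\ge\frac1{2t}\log q$. Thus $\sigma(C)\le2t$.

(c) Let $e(C')$ be the entropy of $Z$ restricted to $C'$. It is submodular on the lattice of subcodes. So the maximizers of $\Phi(C')=\log|C'|-2t\,e(C')$ are closed under sums, and the largest maximizer is invariant under the group.

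If this subcode is nonzero, then all its columns are nonzero and its classes form an invariant partition. By primitivity there are two possibilities. With a single class, the subcode has dimension one and $e=\log q$. With $n$ classes, $e\ge\frac12\log n$. In all cases $\Phi\le0$ at the maximizer, and hence everywhere. Thus $\sigma(C)\le2t$. □

## 6 Conclusion and future work

Sparsity implies local testability and self-correctability once it is required of every subcode and repetitions are discounted. The worst-case query complexity is $\Theta(\log\log n)$ over each fixed field, for every fixed bound $\sigma\ge4$, and polynomially small bias reduces it to a constant.

Several questions remain. We do not know whether the factor $\sigma^{\eta}$ in (1) can be removed. Our corrector tolerates only an $\Omega(1/k)$ fraction of errors, and it would be interesting to reach a constant fraction with a comparable number of queries. We also do not know whether primitive symmetry, or the generalized weight condition over large alphabets, gives a constant number of queries.
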